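# A short convergence proof for a generalized quasi-Newton method on locally Lipschitz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Akbari's convergence theorem for a quasi-Newton method based on the Goldstein ϵ-subdifferential. The theorem says that, if the objective function is locally Lipschitz and the model matrices are bounded and uniformly positive definite, then every accumulation point of the iterates is ϵ-stationary. One elementary lemma on difference quotients replaces both the nonsmooth mean value theorem and the upper semicontinuity of the ϵ-subdifferential. The only result quoted from nonsmooth analysis is the max formula for the Clarke derivative, and the level set need not be bounded. An example with freely chosen positive definite matrices shows that bounds on their norms alone do not suffice.

**AMS(2010):** 49J52; 90C53; 90C26.

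**Keywords:** Quasi-Newton method; Goldstein subdifferential; Global convergence; Locally Lipschitz functions.

## 1 Introduction

Let $f:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz. This paper concerns a descent method for the problem

$$\min_{x\in\mathbb{R}^n} f(x). \tag{1}$$

Goldstein [7] proposed to step against the shortest vector in the ϵ-subdifferential $\partial_\epsilon f(x)$. His idea underlies gradient sampling [2], line search methods on manifolds [8], multiobjective descent methods [6], and recent complexity bounds [4,5,11].

Akbari [1] combined this idea with the quadratic model

$$f(x_k)+v_k^Td+\frac{d^TB_kd}{2},$$

in which $B_k$ is symmetric positive definite and $v_k$ is the shortest vector of $\partial_\epsilon f(x_k)$ in the metric of $B_k^{-1}$. The main result [1, Theorem 1] is that all accumulation points of the resulting method are ϵ-stationary. It assumes a bounded initial level set. Through [1, Lemma 3], on which its proof rests, it also assumes that there are constants $0<m\le M$ with

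$$m\|d\|^2\le d^TB_kd\le M\|d\|^2\qquad\text{for all }k\text{ and all }d\in\mathbb{R}^n. \tag{2}$$

The proof in [1] relies on two separate theorems of nonsmooth analysis.

- Lebourg's mean value theorem shows that the line search accepts the step length ϵ. This is the usual argument; see also [6, Lemma 3.5] and [10, Proposition 2.3].
- The upper semicontinuity of $\partial_\epsilon f$ leads from $v_k\to0$ to stationarity. It is used in [1] without proof. One can obtain it from Carathéodory's theorem together with the local boundedness and closed graph of $\partial f$, by the method used in [9, Proposition 2.4]. Mankau and Schuricht [10, Propositions 2.3 and 2.6] obtain it from a description by support functions and the upper semicontinuity of the Clarke derivative.

The simplest complete earlier proof that we know is that of [1], supplemented by [10]. We remove both theorems from it. In their place we use one observation, proved in three sentences: the upper limit that defines the Clarke derivative can be bounded uniformly near a closed ball. Applied to the search direction, this observation shows that the method is well defined. Applied to one fixed direction at an accumulation point, it gives convergence. We need no chain rule, no semicontinuity theorem, no compactness of subdifferentials, and no preliminary proof that $v_k\to0$.

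The closest earlier arguments are in [10]. Our compactness step is that of [10, Proposition 2.6], carried out on difference quotients instead of Clarke derivatives. This change is what lets one lemma do both jobs. A fixed direction is used to keep subgradients away from zero in [10, Proposition 2.16], near a point with $0\notin\partial f(x)$. The guaranteed decrease over a step of length ϵ is Goldstein's idea [7].

Section 2 contains the definitions and the lemma. Section 3 recalls the algorithm and analyzes one iteration, and Section 4 proves the theorem. Section 5 shows by an example that (2) cannot simply be omitted.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces. The Clarke derivative, the Clarke subdifferential, and the Goldstein ϵ-subdifferential of $f$ are

$$f^\circ(x,d)=\limsup_{y\to x,\ t\downarrow0}\frac{f(y+td)-f(y)}{t},$$

$$\partial f(x)=\{\xi\in\mathbb{R}^n:\ \xi^Td\le f^\circ(x,d)\text{ for all }d\in\mathbb{R}^n\},$$

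$$\partial_\epsilon f(x)=\operatorname{cl}\operatorname{conv}\bigcup_{\|y-x\|\le\epsilon}\partial f(y).$$

A point $x$ with $0\in\partial_\epsilon f(x)$ is *ϵ-stationary*. We quote the max formula [3, Proposition 2.1.2]: if $f$ is Lipschitz near $x$, then $\partial f(x)$ is nonempty and

$$f^\circ(x,d)=\max_{\xi\in\partial f(x)}\xi^Td\qquad\text{for all }d\in\mathbb{R}^n. \tag{3}$$

We also use the projection inequality. Let $C\subset\mathbb{R}^n$ be nonempty, closed and convex, and let $H$ be symmetric positive definite. The coercive, strictly convex function $\xi^TH\xi$ has a unique minimizer $v$ on $C$. Its derivative at $v$ toward any point of $C$ is nonnegative, that is,

$$\xi^THv\ge v^THv\qquad\text{for all }\xi\in C. \tag{4}$$

The next lemma turns a bound on $\partial_\epsilon f(x)$ into a bound on difference quotients over a slightly larger ball.

**Lemma 1.** *Let $f$ be locally Lipschitz, $x,d\in\mathbb{R}^n$ and $a\in\mathbb{R}$. If $\xi^Td<a$ for all $\xi\in\partial_\epsilon f(x)$, then there is $r>0$ such that*

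$$f(y+td)-f(y)\le at\qquad\text{whenever }\|y-x\|<\epsilon+r\text{ and }0<t<r. \tag{5}$$

*Proof.* Otherwise, for each $r=1/j$ there is a pair $(y_j,t_j)$ that violates (5). A subsequence of $\{y_j\}$ converges to some $y$ with $\|y-x\|\le\epsilon$, and $f^\circ(y,d)\ge a$ by the definition of $f^\circ$. By (3), some $\xi\in\partial f(y)\subset\partial_\epsilon f(x)$ has $\xi^Td\ge a$, a contradiction. □

## 3 Generalized quasi-Newton method

The method under study is [1, Algorithm 1]. The rule for updating the matrices plays no role in the analysis, so we leave it open.

**Algorithm 1** Generalized quasi-Newton algorithm of [1]

**Step 0 (Initialization):** Choose $\epsilon\in(0,1]$, $c_1\in(0,1)$ and $x_1\in\mathbb{R}^n$. Put $B_1=I$ and $k=1$.

**Step 1 (Subproblem):** Let $v_k$ minimize $\xi^TB_k^{-1}\xi$ over $\xi\in\partial_\epsilon f(x_k)$.

**Step 2 (Direction):** Stop if $v_k=0$. Otherwise put $d_k=-B_k^{-1}v_k/\|B_k^{-1}v_k\|$.

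**Step 3 (Line search):** Let $\alpha_k$ be the largest $\alpha\in[\epsilon,1]$ that satisfies the Armijo condition

$$f(x_k+\alpha d_k)-f(x_k)\le c_1\alpha\,v_k^Td_k, \tag{6}$$

and put $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4 (Update):** Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one, and return to Step 1.

Our first use of Lemma 1 shows that Step 3 can always be carried out.

**Lemma 2.** *Let $f$ be locally Lipschitz, let $v_k\ne0$, and let the eigenvalues of $B_k$ lie in $[m,M]$ with $m>0$. Then $\alpha_k$ exists and*

$$f(x_k)-f(x_{k+1})\ge c_1\epsilon\,\frac mM\,\|v_k\|. \tag{7}$$

*Proof.* Put $s=\|B_k^{-1}v_k\|>0$. Since $v_k=-sB_kd_k$ and $\|d_k\|=1$, we have $\|v_k\|\le sM$ and

$$-v_k^Td_k=s\,d_k^TB_kd_k\ge sm\ge\frac mM\|v_k\|>0. \tag{8}$$

Dividing (4), with $H=B_k^{-1}$, by $-s$ gives

$$\xi^Td_k\le v_k^Td_k<c_1v_k^Td_k\qquad\text{for all }\xi\in\partial_\epsilon f(x_k).$$

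So Lemma 1 applies at $x_k$, with $d=d_k$ and $a=c_1v_k^Td_k$. Choose a positive integer $N$ with $t=\epsilon/N<r$, and add the inequalities (5) at $y=x_k+itd_k$ for $i=0,\dots,N-1$. The sum is (6) with $\alpha=\epsilon$. By continuity, (6) therefore has a largest solution $\alpha_k$ in $[\epsilon,1]$. Now (7) follows from (6), (8) and $\alpha_k\ge\epsilon$. □

## 4 Optimality condition and global convergence

When the algorithm stops, $0=v_k\in\partial_\epsilon f(x_k)$, so its last iterate is ϵ-stationary. Our second use of Lemma 1 settles the other case.

**Theorem 1.** *Let $f:\mathbb{R}^n\to\mathbb{R}$ be locally Lipschitz, and let Algorithm 1 generate an infinite sequence $\{x_k\}$ with matrices satisfying (2). Then every accumulation point $x^*$ of $\{x_k\}$ is ϵ-stationary.*

*Proof.* Suppose that $0\notin\partial_\epsilon f(x^*)$. Let $v\neq0$ be the shortest vector in this set, and put $u=-2v/\|v\|^2$. By (4) with $H=I$, we have $\xi^Tu<-1$ for all $\xi\in\partial_\epsilon f(x^*)$. Take $r$ from Lemma 1, with $x=x^*$, $d=u$ and $a=-1$. Since the ball in (5) is open, the definition of $f^\circ$ gives

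$$f^\circ(y,u)\le-1\qquad\text{whenever }\|y-x^*\|<\epsilon+r.$$

Consider any $k$ with $\|x_k-x^*\|<r$. The closed half-space $\{\xi:\xi^Tu\le-1\}$ contains $\partial f(y)$ whenever $\|y-x_k\|\le\epsilon$. It therefore contains $\partial_\epsilon f(x_k)$, and in particular $v_k$. Hence $\|v_k\|\ge1/\|u\|$, and by (7) this iteration lowers $f$ by at least $c_1\epsilon m/(M\|u\|)$.

There are infinitely many such $k$, and no iteration raises $f$, so $f(x_k)\to-\infty$. This is impossible, because a subsequence of $\{f(x_k)\}$ converges to $f(x^*)$. □

**Remark 1.** Suppose in addition, as in [1], that $\mathcal L=\{x:f(x)\le f(x_1)\}$ is bounded. The iterates stay in this compact set, so accumulation points exist. Summing (7) also gives $\sum_k\|v_k\|<\infty$, which contains [1, Lemma 3].

**Remark 2.** The convergence argument does not use the maximality of $\alpha_k$ or the bound $\alpha_k\le1$. It holds for every $\epsilon>0$ and every line search that returns a step $\alpha_k\ge\epsilon$ satisfying (6), including any Wolfe step of length at least ϵ that satisfies (6). It uses the Lipschitz property only near the closed ϵ-balls around the iterates and $x^*$, where that property is already needed to define the ϵ-subdifferentials.

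## 5 An example

Condition (2) is not repeated in the statement of [1, Theorem 1], and [1, Section 3] asks only that $B_k$ be positive definite with $m\le\|B_k\|\le M$. The next example, which is not part of the proof above, shows that this weaker condition alone is not enough.

**Proposition 1.** *Let $f(x)=\|x\|_\infty$ on $\mathbb{R}^2$, $\epsilon=1/10$, $c_1=3/4$ and $x_1=(1/2,\,5/16)$. One can choose symmetric positive definite matrices with $\|B_k\|=1$ so that Algorithm 1 generates a bounded infinite sequence with no ϵ-stationary accumulation point.*

*Proof.* Let $e_1,e_2$ be the coordinate vectors, and let $R$ be the counterclockwise rotation by $\pi/2$. We arrange that

$$x_k=R^{k-2}\left(\tfrac14,\ \tfrac14+4^{-k}\right)\qquad(k\ge2). \tag{9}$$

At the first iterate, $\partial_\epsilon f(x_1)=\{e_1\}$, so $d_1=-e_1$. Condition (6) reads

$$\max\left\{\left|\tfrac12-\alpha\right|,\tfrac5{16}\right\}-\tfrac12\le-\tfrac34\alpha.$$

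Its largest solution is $\alpha=1/4$, which gives (9) for $k=2$.

Assume (9) for some $k\ge2$, and put $h=4^{-k}$ and $p=\frac12+\frac h4$. Since $f$ is invariant under $R$, we may rotate the coordinates so that $x_k=(\frac14,\frac14+h)$. The ϵ-ball around $x_k$ lies in the open positive quadrant and crosses the diagonal. Hence $\partial_\epsilon f(x_k)=\operatorname{conv}\{e_1,e_2\}$. Define the positive definite matrix $B_k$ by

$$B_k^{-1}=\lambda\begin{pmatrix}2p^2&ph\\ ph&h^2\end{pmatrix},$$

with $\lambda>0$ chosen so that $\|B_k\|=1$. Then $B_k^{-1}e_2=\lambda h\,(p,h)$, and $(e_1-e_2)^TB_k^{-1}e_2>0$ because $p>h$. Thus $v_k=e_2$ and $d_k=w/\|w\|$, where $w=-(p,h)$.

For $\alpha=t\|w\|$, condition (6) becomes

$$g(t):=f(x_k+tw)-f(x_k)+\tfrac34th\le0.$$

The function $g$ is convex, equals $-th/4$ for small $t>0$, and vanishes at $t=1$. It is therefore positive for $t>1$. Since $\|w\|\in[\epsilon,1]$, we obtain

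$$x_{k+1}=x_k+w=\left(-\tfrac14-\tfrac h4,\ \tfrac14\right)=R\left(\tfrac14,\ \tfrac14+\tfrac h4\right).$$

This proves (9). The accumulation points are the four points $(\pm\frac14,\pm\frac14)$. At each of them, $\partial_\epsilon f$ is the segment $\operatorname{conv}\{\pm e_1,\pm e_2\}$ with the corresponding choice of signs, and this segment does not contain $0$. □

These matrices are chosen freely. Whether the BFGS update gives convergence without (2) is a separate question, which neither our proof nor that of [1] addresses.

## 6 Conclusion

We have proved Akbari's convergence theorem under the matrix condition (2) used in its original proof, and without a bounded level set. Both the existence of the step and the stationarity of accumulation points follow from Lemma 1. Beyond elementary analysis and linear algebra, the argument needs only the max formula (3) and the projection inequality (4).
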